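# Satisfiability for Hybrid XPath with Data Is ExpTime-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid XPath with data combines navigation along edges, comparisons of data values, nominals, and jumps to named nodes. Its satisfiability problem has been stated to be PSpace-complete, over all models and over trees, on the basis of a tableau calculus. We show that this calculus does not always terminate, and that the problem is ExpTime-complete over all models, forests and trees, finite or not. The PSpace bound therefore fails unless PSpace = ExpTime.

Our upper bounds come from a new tableau procedure that also decides larger languages in exponential time. Over all models, it allows Kleene star and converse. Over forests and trees, finite or not, it allows Kleene star when the depth of named nodes is bounded by a number given in unary. This covers regular downward XPath with root navigation. Without a depth bound, two nominals and the descendant axis make satisfiability over trees undecidable.

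## 1. Introduction

Queries on semi-structured data inspect both the shape of a document and the values stored in it. In XPath, the expression $\langle\alpha=_c\beta\rangle$ does both: it asks for an $\alpha$-path and a $\beta$-path whose endpoints agree on the attribute $c$. The logic HXPath adds two devices from Hybrid Logic to the child-axis fragment of XPath. A *nominal* $i$ names one node, and the path $@_i$ jumps to that node.

For example, let $0$ name the root of a document and let $\varepsilon$ be the empty path. Then
$$0{:}[\mathsf{order}]\langle\varepsilon=_{\mathsf{id}}@_0\,\mathsf{product}\rangle$$
says that every order carries the identifier of some product. Such requirements can be circular: a witness found below the root may call for another witness below the root. Thus the nesting depth of an expression does not bound the length of the reasoning it requires.

Areces, Cassano and Fervari [ACF25], extending [AFS17], give a tableau calculus for HXPath. They state that it terminates and that satisfiability is PSpace-complete over all models, forests and trees [ACF25, Thms. 5.1 and 6.7]. This is the complexity of basic Hybrid Logic [ABM99] and of child-axis XPath with data [Fig12]. Axiomatizations and decidability results for hybrid XPath without Kleene star appear in [AF21].

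More is known about recursion in the absence of nominals. On finite data trees, downward XPath with Kleene star is ExpTime-complete [Fig12]. Adding upward axes, which can express a jump to the root, preserves decidability but makes the problem non-primitive recursive [FS17]. Adding root navigation to forward XPath makes it undecidable [BLS19].

**Contributions.** We correct the complexity theorem of [ACF25] and extend the corrected theorem to recursive languages. Write HXPath($*$) for the extension with Kleene star, and HXPath($*,-$) for the further extension with converse.

1. Satisfiability for HXPath is ExpTime-complete over all models, forests and trees, and over the finite members of each class (Theorems 5.3 and 6.2). Hardness needs only one nominal, one relation and one attribute. The calculus of [ACF25] does not always terminate (Proposition 4.1).
2. Satisfiability for HXPath($*,-$) over all models is ExpTime-complete (Theorem 5.3).
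3. Satisfiability for HXPath($*$) is ExpTime-complete over forests and trees, finite or not, whose named nodes have depth at most $h$, with $h$ given in unary (Theorem 6.1). The case $h=0$ extends Figueira's bound to root navigation. For that problem on finite trees, the only earlier procedure known to us is the one from [FS17].
4. Without the depth bound, satisfiability for HXPath($*$) over these classes is undecidable, already with two nominals (Theorem 6.3).

The upper bounds allow any number of nominals, relations and attributes.

Several ingredients come from earlier work. Our tableaux are computed by elimination, following Pratt [Pra79]. Keeping polynomially many values per node and giving witnesses separate branches follows [Fig12]. Summarizing paths locally is standard for PDL with loops [Dan84, GLL09]. The additional step is to classify data values by how named nodes reach them, and to draw all witnesses from a common pool of such values. This meets circular requirements even in finite trees.

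**Organization.** Section 2 fixes the languages and models. Section 3 defines the tableaux and proves soundness and completeness. Section 4 treats termination. Section 5 gives the complexity over arbitrary and finite models, and Section 6 over forests and trees. Section 7 lists remaining questions.

## 2. Preliminaries

We use propositions $p$, nominals $i$, relation symbols $\mathsf a$ and attributes $c$ (called comparisons in [ACF25]). There is at least one relation symbol and at least one attribute.

**Definition 2.1.** The path and node expressions of HXPath($*,-$) are
$$\begin{aligned}
\alpha,\beta&::=\mathsf a\mid \mathsf a^-\mid @_i\mid\varphi?\mid\alpha\beta\mid\alpha\cup\beta\mid\alpha^*,\\
\varphi,\psi&::=p\mid i\mid\neg\varphi\mid\varphi\wedge\psi\mid i{:}\varphi\mid\langle\mathsf a\rangle\varphi\mid\langle\alpha=_c\beta\rangle\mid\langle\alpha\neq_c\beta\rangle .
\end{aligned}$$
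HXPath($*$) omits $\mathsf a^-$. HXPath, the language of [ACF25], also omits $\alpha^*$.

We write $\bowtie$ for $=$ or $\neq$, and call $\langle\alpha\bowtie_c\beta\rangle$ a *comparison*. We drop $c$ when a single attribute is in use. Besides the Boolean abbreviations, we put $\varepsilon:=\top?$, $\langle\alpha\rangle\varphi:=\langle\alpha\varphi?=\alpha\varphi?\rangle$ and $[\alpha]\varphi:=\neg\langle\alpha\rangle\neg\varphi$.

**Definition 2.2.** A *model* $M$ has a nonempty set $N$ of nodes, a set of labelled *edges* $(x,\mathsf a,y)$, maps $\delta_c:N\to\Delta$ into a set of *values*, a valuation of the propositions, and a node $\nu(i)$ for each nominal.

Path expressions denote binary relations on $N$. The path $\mathsf a$ follows an $\mathsf a$-edge, $\mathsf a^-$ follows one backwards, and $@_i$ leads from any node to $\nu(i)$. The path $\varphi?$ stays at a node satisfying $\varphi$. The other path operators are composition, union and reflexive-transitive closure.

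Propositions, Boolean operators and $\langle\mathsf a\rangle$ have their usual meaning. The nominal $i$ holds exactly at $\nu(i)$, and $i{:}\varphi$ holds iff $\varphi$ holds at $\nu(i)$. Finally, $M,x\models\langle\alpha\bowtie_c\beta\rangle$ iff $\alpha$ leads from $x$ to some $y$ and $\beta$ leads from $x$ to some $z$ with $\delta_c(y)\bowtie\delta_c(z)$.

The equivalence relations $\approx_c$ of [ACF25] correspond to equality of $\delta_c$-values.

**Definition 2.3.** A model is a *forest* if its edges, with labels ignored, form the parent-to-child relation of a disjoint union of rooted trees. It is a *tree* if it has one root. Branching and height may be infinite. A forest is *$h$-shallow* if every nominal of the expression under consideration names a node of depth at most $h$.

Over forests and trees, satisfiability means truth at a root. Without a depth bound, truth of $\varphi$ at an arbitrary node reduces to this by passing to $j{:}\varphi$, with $j$ fresh.

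## 3. Tableaux for HXPath($*,-$)

Fix a node expression $\varphi$. We rewrite $i{:}\psi$ as $\langle @_i\psi?=@_i\psi?\rangle$ and $\langle\mathsf a\rangle\psi$ as $\langle\mathsf a\psi?=\mathsf a\psi?\rangle$, sharing equal subexpressions. The set $\mathrm{Sub}$ of node subexpressions, including those inside tests, then has size $O(|\varphi|)$. We ignore nominals and attributes absent from $\varphi$, keeping at least one attribute. Relation symbols absent from $\varphi$, if any, are merged into one.

### 3.1. Tableau Calculus

We first express comparisons through reachability. For each $\chi=\langle\alpha\bowtie_c\beta\rangle\in\mathrm{Sub}$, read $\alpha$ and $\beta$ as regular expressions over the letters $\mathsf a$, $\mathsf a^-$, $@_i$ and $\psi?$. Take nondeterministic automata for them, without empty transitions, with initial states $l_\chi$ and $r_\chi$. Put $c(q)=c$ for their states $q$. Let $Q$ be the disjoint union of all these state sets, and let $\bar Q$ be a copy of $Q$. We have $|Q|=O(|\varphi|)$.

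**Definition 3.1.** A *labelled structure* is a model whose valuation is replaced by a map $\lambda:N\to2^{\mathrm{Sub}}$. Its *points* are the *forward points* $(x,q)\in N\times Q$, their *mirrors* $\overline{(x,q)}=(x,\bar q)$, and the values. A value is its own mirror. The *internal arcs* are:

- $(x,q)\to(x,q')$, if $q\xrightarrow{\psi?}q'$ and $\psi\in\lambda(x)$;
- $(x,q)\to(\nu(i),q')$, if $q\xrightarrow{@_i}q'$;
- $(x,q)\to\delta_{c(q)}(x)$, if $q$ is final.

The *arcs of an edge* $(x,\mathsf a,y)$ are:

- $(x,q)\to(y,q')$, if $q\xrightarrow{\mathsf a}q'$;
- $(y,q)\to(x,q')$, if $q\xrightarrow{\mathsf a^-}q'$.

With each listed arc $u\to w$ we include $\bar w\to\bar u$ as an arc of the same kind. We write $\leadsto$ for the reflexive-transitive closure of $\to$. For a forward point $u$, put $D(u)=\{d\in\Delta\mid u\leadsto d\}$.

A path from a forward point to the mirror of a forward point visits forward points, then exactly one value, then mirrors of forward points. Hence, for forward points $u,w$,
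$$u\leadsto\bar w\quad\text{iff}\quad D(u)\cap D(w)\neq\emptyset.\tag{1}$$

Call a labelled structure *correct* if the following hold at every node $x$, for all expressions of $\mathrm{Sub}$ of the indicated forms.

- **(B)** $\neg\psi\in\lambda(x)$ iff $\psi\notin\lambda(x)$; $\ \psi\wedge\psi'\in\lambda(x)$ iff $\psi,\psi'\in\lambda(x)$; and $i\in\lambda(x)$ iff $x=\nu(i)$.
- **(C)** $\chi=\langle\alpha\bowtie_c\beta\rangle$ is in $\lambda(x)$ iff $d\bowtie e$ for some $d\in D(x,l_\chi)$ and $e\in D(x,r_\chi)$.

**Lemma 3.2.** *Labelling each node of a model by the members of $\mathrm{Sub}$ true there gives a correct structure. Conversely, if the valuation of a correct structure is read off from $\lambda$, then $\lambda(x)$ is the set of members of $\mathrm{Sub}$ true at $x$.*

*Proof.* Suppose that labels agree with truth for the tests in $\chi=\langle\alpha\bowtie_c\beta\rangle$. Then $D(x,l_\chi)$ and $D(x,r_\chi)$ are the sets of $c$-values at the ends of the $\alpha$-paths and $\beta$-paths from $x$. This gives the first claim directly and the second by induction on expressions. ∎

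A tableau consists of small pieces of a prospective model. Fix a *kernel*: a finite set $K$ of nodes, a node $k_0\in K$, a map $\nu$ from the nominals to $K$, and a set $E_K$ of edges within $K$.

**Definition 3.3.** A *tile* has finite sets $X\supseteq K$ of nodes and $V$ of values, maps $\delta_c:X\to V$ and $\lambda:X\to2^{\mathrm{Sub}}$, a preorder $\preceq$ on its points $(X\times(Q\cup\bar Q))\cup V$, and a set of forward points called *thin*. It must satisfy the following.

- **(T1)** Condition (B) holds at every $x\in X$.
- **(T2)** The preorder contains all internal arcs and all arcs of edges in $E_K$.
- **(T3)** Let $u$ be thin. Every forward point $w$ with $u\preceq w$ is thin. If $u\preceq\bar u$, then $u\preceq d$ for exactly one $d\in V$.
- **(T4)** Let $x\in X$, $\chi=\langle\alpha\bowtie_c\beta\rangle\in\mathrm{Sub}$, $l=(x,l_\chi)$ and $r=(x,r_\chi)$.
  - (a) If $\chi\in\lambda(x)$, then $l\preceq d$ and $r\preceq e$ for some $d,e\in V$ with $d\bowtie e$.
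  - (b) If $\chi\notin\lambda(x)$ and $\bowtie$ is $=$, then $l\not\preceq\bar r$.
  - (c) If $\chi\notin\lambda(x)$, $\bowtie$ is $\neq$, $l\preceq\bar l$ and $r\preceq\bar r$, then $l$ and $r$ are thin, and $l,r\preceq d$ for some $d\in V$.

A tile $t$ is a *subtile* of a tile $s$ if it is the restriction of $s$ to the nodes and values of $t$. A tile *admits* an edge between its nodes if its preorder contains all arcs of that edge.

Intuitively, $\preceq$ records reachability in the whole model, including paths that leave the tile. A thin point is one that reaches at most one value. Put $m=|Q|+3|\mathrm{Sub}|$.

**Definition 3.4.** A *base* is a kernel together with a tile $t_0$ that has node set $K$, has at most $m|K|$ values, and satisfies $\varphi\in\lambda(k_0)$. The values of $t_0$ are *constants* and form the set $V_0$. Once a base is fixed, we consider only tiles having $t_0$ as a subtile, and isomorphisms must fix $K$ and $V_0$ pointwise.

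Nodes outside $K$ are *outer*. A tile is *small* if it has exactly one outer node and at most $m+1$ non-constant values. It is *ground* if it has no outer node and at most one non-constant value. A *colour* is a ground tile up to isomorphism.

For a value $d$ of a tile $t$, let $t|_d$ be the restriction of $t$ to $K$ and $V_0\cup\{d\}$. It is a ground tile, since $t_0$ supplies the values required by (T3) and (T4). Its isomorphism type is the *colour of $d$ in $t$*. All constants have colour $t_0$.

The rules of the calculus justify claims $u\preceq d$ by building paths.

**Definition 3.5.** A *task* is a triple $(t,u,d)$ where $u$ is a forward point, $d$ is a value, $u\preceq d$ in $t$, and either

- $t$ is small and $u$ is at its outer node (a *small task*), or
- $t=t|_d$ (a *ground task*).

The task is *done* if $u\to d$ is an internal arc. A *step* leads from a task $(t,u,d)$ to a task $(t',u',d)$ by one of two rules.

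- **(local)** The tile $t'$ is $t$ or $t|_d$, and $u\to u'$ is an internal arc or an arc of an edge admitted by $t$.
- **(new)** The tile $t'$ is small and its outer node is not in $t$. Both $t$ and $t'$ are subtiles of a tile $s$ with no further nodes or values, and $u\to u'$ is an arc of an edge admitted by $s$.

A step specifies the edge it uses, if any, and a (new) step also specifies $s$. A *route* for a task is a finite sequence of steps starting from it. A route for a ground task must end in a done task. A route for a small task must end in a done task or a ground task. A route is *within* a set $\mathcal S$ if each of its (new) steps leads to a tile in $\mathcal S$.

Sets of tiles are always taken up to isomorphism.

**Definition 3.6.** A *tableau* for $\varphi$ consists of a base, a set $\mathcal G$ of colours containing $t_0$, and a set $\mathcal S$ of small tiles, such that:

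- **(S1)** every value of a tile in $\mathcal S$ has its colour in $\mathcal G$;
- **(S2)** every task whose tile is in $\mathcal G\cup\mathcal S$ has a route within $\mathcal S$.

The tableau is *well-founded* if the tiles of $\mathcal S$ can be ranked by natural numbers so that every task of each $t\in\mathcal S$ has a route within the tiles of smaller rank.

A *forest tableau* is defined in the same way, with three restrictions: $\varphi$ has no converse, $(K,E_K)$ is a forest in which $k_0$ is a root, and (local) steps use no edges outside $E_K$.

Well-founded tableaux will yield finite models, and forest tableaux will yield forests.

### 3.2. Soundness

As in [ACF25], soundness means that satisfiable expressions pass the test.

**Theorem 3.7 (Soundness).** *Let $M,k_0\models\varphi$. Let $K$ be a finite set of nodes containing $k_0$ and the named nodes, and let $E_K$ consist of the edges of $M$ within $K$. Then $\varphi$ has a tableau with this kernel. If $\varphi$ has no converse, the tableau constructed also satisfies the following.*

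1. *It is a forest tableau if $M$ is a forest, $k_0$ is a root, and $K$ is closed under ancestors.*
2. *It is well-founded if the directed walks of $M$ that avoid $K$ have bounded length.*

*Proof.* Label $M$ by truth. For each node $x$, choose a set $W(x)$ of at most $m$ values containing each $\delta_c(x)$, the element of each singleton $D(x,q)$, and witnesses for (C) for each comparison true at $x$.

For finite sets $X\supseteq K$ and $V\supseteq\bigcup_{x\in X}W(x)$, let $M[X,V]$ be the restriction of $M$ to $X$ and $V$. Its preorder is the restriction of the relation $\leadsto$ of $M$, and $u$ is thin iff $|D(u)|\le1$.

This is a tile. Conditions (T1), (T2) and (T4a) are immediate, and (T4b) follows from (1). For (T3), note that $u\leadsto w$ implies $D(w)\subseteq D(u)$, and that $u\leadsto\bar u$ iff $D(u)\ne\emptyset$. For (T4c), two nonempty sets from which no pair of different values can be chosen are the same singleton. Moreover, $M[X,V]$ admits every edge of $M$ within $X$.

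Put $V_0=\bigcup_{k\in K}W(k)$ and $t_0=M[K,V_0]$. For $d\in\Delta$ and $x\notin K$, put
$$g_d=M[K,\ V_0\cup\{d\}],\qquad t_{x,d}=M[K\cup\{x\},\ V_0\cup W(x)\cup\{d\}].$$
Let $\mathcal G$ consist of the $g_d$ and $\mathcal S$ of the $t_{x,d}$. Then (S1) holds.

For (S2), take a task $(t,u,d)$ with $t=g_d$ or $t=t_{x,e}$. Choose a path $u=u_0\to\dots\to u_n\to d$ in $M$. If the task is small, cut the path at its first point in $K\times Q$, if there is one. Assign $t$ to $u_0$. To $u_{j+1}=(y,q)$ assign

- $g_d$, if $y\in K$;
- the tile of $u_j$, if $y\notin K$ and $u_j$ is also at $y$;
- $t_{y,d}$, otherwise.

The first two cases are (local) steps. In the third, the arc is not internal, so it belongs to an edge of $M$. It gives a (new) step, with $s$ the restriction of $M$ to the nodes and values of the two tiles. We obtain a route within $\mathcal S$.

Under the assumptions of item 1, there are no loops and every edge entering $K$ starts in $K$. So (local) steps use only edges of $E_K$.

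For item 2, let $\mathrm{ht}(x)$ be the greatest length of a directed walk from $x$ that avoids $K$. Rank a tile by the least $\mathrm{ht}(x)$ such that the tile is isomorphic to some $t_{x,e}$, and build its routes from such a pair $x,e$. Every (new) step then leads to some $t_{y,d}$, where $y$ is reached from $x$ by a nonempty directed walk avoiding $K$. The rank of this tile is at most $\mathrm{ht}(y)<\mathrm{ht}(x)$. ∎

### 3.3. Completeness

Fix a tableau. We first unfold each ground task into a tree of tiles, and then glue copies of these trees together.

**Definition 3.8.** An *unfolding* of a ground task $(g,u,d)$, with $g\in\mathcal G$, is a tree whose vertices carry tiles. It starts as a single vertex carrying $g$.

To *attach* a task at a vertex carrying its tile, choose a route for it within $\mathcal S$. If the tableau is well-founded and the task is small, choose the route within tiles of smaller rank. Rename the route so that the node and values added by each (new) step have never been used before. Below the vertex, append a branch carrying $t'$ for each (local) step, and $s$ followed by $t'$ for each (new) step. Record the edges used.

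First attach $(g,u,d)$. Whenever a (new) step creates a tile $t'$ with outer node $y$, call $t'$ the *home* of $y$, and attach all tasks of $t'$ at its vertex. The unfolding is the limit of this process. The home of a kernel node is $t_0$.

**Lemma 3.9.** *An unfolding is countable, and it is finite if the tableau is well-founded. Moreover:*

1. *Of two adjacent tiles, one is a subtile of the other.*
2. *The vertices containing a given node or value form a connected set.*
3. *Every tile containing a node has the home of that node as a subtile.*
4. *A value has the same colour in all tiles containing it, and this colour is in $\mathcal G$.*

*Proof.* Routes are finite and each tile has finitely many tasks. This gives countability and, by induction on rank, finiteness. Item 1 follows from the rules. Each node or value is introduced at one vertex, and every other occurrence is inherited from the parent vertex; this gives item 2. A tile containing an outer node is either its home or the tile $s$ of a (new) step entering or leaving its home; this gives item 3. Item 4 follows from items 1 and 2 and (S1). ∎

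Fix one unfolding for each of the finitely many ground tasks of $\mathcal G$, up to isomorphism. Let $\kappa\ge1$ bound their numbers of values. Take $\kappa$ finite if the tableau is well-founded, and $\kappa=\aleph_0$ otherwise.

**Definition 3.10 (Extracted structure).** Let $\Delta$ consist of $V_0$ and, for each colour in $\mathcal G\setminus\{t_0\}$, of $\kappa$ further values assigned that colour. For $d\in\Delta$, let $g_d$ be the ground tile on $V_0\cup\{d\}$ given by the colour of $d$.

For each $d\in\Delta$ and each ground task $(g_d,u,d)$, take a copy of its unfolding with outer nodes of its own. Rename its values injectively into $\Delta$, fixing constants, preserving colours, and sending the value of the initial task to $d$. The choice of $\kappa$ makes this possible. Call these copies *blocks*.

The labelled structure $S$ has as nodes $K$ and the outer nodes of all blocks. Its edges are $E_K$ and the edges recorded in the blocks. Each node takes its label and values from its home.

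Different blocks may share values. This is what keeps $S$ finite when $\kappa$ is finite.

Call $t_0$ and the tiles of the blocks *used*. If a used tile $t$ contains $d$, then $t|_d=g_d$. Also, every arc of $S$ lies in the preorder of a used tile: internal arcs lie in homes, arcs of $E_K$ lie in $t_0$, and the arcs of a recorded edge lie in the tile that admitted it. From now on, $\leadsto$ and $D$ refer to $S$.

**Lemma 3.11.** *If $u=(x,q)$, $d$ is a value, and $u\preceq d$ in the home of $x$, then $u\leadsto d$.*

*Proof.* For every ground task $(g_d,u',d)$, the first route in its block is a path from $u'$ to $d$. This covers $x\in K$. If $x$ is outer, the route attached for $u$ and $d$ reaches either $d$ or the point $u'$ of such a ground task. ∎

The next lemma shows that sharing values between blocks creates no unwanted equalities. It works because a path passes through only one value.

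**Lemma 3.12.** *Let $u,w$ be forward points of a used tile $t$. If $u\leadsto\bar w$, then $u\preceq\bar w$ in $t$.*

*Proof.* Take a path from $u$ to $\bar w$, and let $d$ be the unique value on it. Form a tree from the blocks and a central vertex carrying $g_d$. Join the centre to one vertex of each block, choosing a vertex containing $d$ whenever the block has one. The centre also stands for its subtile $t_0$. At every vertex, discard all values other than $d$ and restrict the preorder to the remaining points.

The vertices containing a given point form a connected set. Indeed, points at kernel nodes occur everywhere. Points at an outer node occur in just one block, where Lemma 3.9(2) applies. The occurrences of $d$ in each block are connected and are joined to the centre.

The preorders of adjacent vertices agree on their common points. Inside a block, this is Lemma 3.9(1). At the centre, it holds because every used tile has $t_0$ as a subtile, and has $g_d$ as a subtile if it contains $d$.

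Our path is a chain from $u$ to $\bar w$ in which each link holds in the preorder of some vertex. Choose a finite subtree containing a vertex for each link and the vertex of $t$. Suppose it has a leaf $B$ other than the vertex of $t$, with neighbour $B'$.

By connectedness, a point of $B$ that is not in $B'$ occurs nowhere else in the subtree. It is therefore not an end of the chain, and both links at each of its occurrences hold in $B$. Remove all such points from the chain, using transitivity in $B$. The remaining links that hold in $B$ join points of $B'$, so they hold in $B'$. Hence $B$ can be deleted.

Repeating this leaves only the vertex of $t$. Transitivity gives $u\preceq\bar w$ there. ∎

It remains to handle negated inequalities. By Lemma 3.9(3), all used tiles containing a forward point agree on whether it is thin.

**Lemma 3.13.** *If $u=(x,q)$ is thin and $d\in D(u)$, then $d$ belongs to the home of $x$, and $u\preceq d$ there.*

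*Proof.* We use induction on the length of a path from $u$ to $d$. A single arc is covered by (T2).

Otherwise the path is $u\to u'\leadsto d$. Take a used tile $s$ whose preorder contains the first arc. The homes of the nodes of $u$ and $u'$ are subtiles of $s$. By (T3), $u'$ is thin. By induction, $u'\preceq d$ in $s$, and hence $u\preceq d$ in $s$.

By (1) and Lemma 3.12, $u\preceq\bar u$ in the home of $x$. So (T3) gives a value $d'$ of that home with $u\preceq d'$. Uniqueness in (T3), applied to $s$, gives $d=d'$. ∎

**Theorem 3.14 (Completeness).** *If $\varphi$ has a tableau, then $\varphi$ holds at $k_0$ in the model given by $S$. This model is finite if the tableau is well-founded. For a forest tableau, it is a forest with the same roots as $(K,E_K)$, and kernel nodes keep their depths.*

*Proof.* By Lemma 3.2, the first claim follows once $S$ is shown to be correct. Condition (B) is (T1). For (C), take $x$, $\chi$, $l$ and $r$ as in (T4), and work in the home of $x$.

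- Suppose $\chi\in\lambda(x)$. Then (T4a) and Lemma 3.11 provide witnesses.
- Suppose $\chi\notin\lambda(x)$ is an equality. Then (T4b), Lemma 3.12 and (1) give $D(l)\cap D(r)=\emptyset$.
- Suppose $\chi\notin\lambda(x)$ is an inequality. We may assume that $D(l)$ and $D(r)$ are nonempty. By (1) and Lemma 3.12, $l\preceq\bar l$ and $r\preceq\bar r$. By (T4c), both points are thin and $l,r\preceq d$ for some value $d$. Lemma 3.13 and uniqueness in (T3) give $D(l)=D(r)=\{d\}$.

If the tableau is well-founded, there are finitely many blocks and each is finite.

For a forest tableau, every recorded edge outside $E_K$ comes from a (new) step. As there is no converse, it leads from an existing node to the node just created. Thus $S$ arises from $(K,E_K)$ by repeatedly adding leaves. ∎

## 4. Termination

We first show why the calculus of [ACF25] has to be replaced. Its rule (child) takes a premiss $\langle @_i\mathsf a\alpha\bowtie\beta\rangle$. It adds the *accessibility constraint* $i{:}\langle\mathsf a\rangle j$ and the expression $\langle @_j\alpha\bowtie\beta\rangle$, where $j$ is larger than all nominals used so far. The other rule names in the next proof also refer to that calculus.

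**Proposition 4.1.** *In the calculus of [ACF25], the tableau for*
$$0{:}\big(\langle\mathsf a\rangle p\wedge\neg\langle\mathsf a\rangle\neg\langle\mathsf a=@_0\mathsf a\rangle\big)$$
*neither closes nor becomes saturated after finitely many steps.*

*Proof.* The expression holds at a single reflexive node satisfying $p$, and no branching rule applies. So the tableau has one branch, which stays open.

Suppose the branch is saturated. By (nom), ($\wedge$) and ($\Diamond$), it contains $0{:}\neg\langle\mathsf a\rangle\neg\langle\mathsf a=@_0\mathsf a\rangle$ and an accessibility constraint $0{:}\langle\mathsf a\rangle j$. For every such constraint it also contains
$$\begin{array}{ll}
\langle @_j\mathsf a=@_j@_0\mathsf a\rangle&\text{by }(\neg\Diamond),\ (\neg\neg),\ (\mathrm{int}_1),\\
\langle @_k=@_j@_0\mathsf a\rangle\text{ for some }k>j&\text{by (child)},\\
\langle @_0\mathsf a=@_k\rangle&\text{by }(\mathrm{com}_1),\ (@),\\
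0{:}\langle\mathsf a\rangle j'\text{ for some }j'>k&\text{by (child)}.
\end{array}$$
The last line is again an accessibility constraint. Hence there are infinitely many of them. ∎

The termination proof fails at [ACF25, Lemma 4.5]. That lemma bounds the number of nominals generated by $i$ by counting the node and path expressions at $i$. However, (child) fires for the same left-hand path once for every right-hand side $@_k$.

The existence of a tableau in our sense can be decided by elimination.

**Theorem 4.2.** *Up to renaming, there are $2^{\mathrm{poly}(|\varphi|+n)}$ bases with $|K|\le n$. Whether such a base carries a tableau is decidable in time $2^{\mathrm{poly}(|\varphi|+n)}$. The same holds for well-founded tableaux, forest tableaux and well-founded forest tableaux.*

*Proof.* Every tile in a step has at most two outer nodes and $2m+2$ non-constant values. Thus bases, tasks and steps have descriptions of polynomial length. We can list them in exponential time, testing isomorphism by trying all bijections. The existence of a route within a given set is then a reachability question in a graph of exponential size. For forest tableaux, omit the forbidden steps.

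For a set $\mathcal G$ of colours, let $F_{\mathcal G}(\mathcal S)$ be the set of small tiles whose values have colours in $\mathcal G$ and whose tasks all have routes within $\mathcal S$. This operator is monotone. Let $\mathcal S_{\mathcal G}$ be its greatest fixed point, or its least fixed point if a well-founded tableau is sought.

Start with the set $\mathcal G$ of all colours. While some colour in $\mathcal G$ has a task without a route within $\mathcal S_{\mathcal G}$, delete that colour and recompute $\mathcal S_{\mathcal G}$. Accept iff $t_0$ survives. Both iterations have at most exponentially many rounds.

On acceptance, $(\mathcal G,\mathcal S_{\mathcal G})$ is a tableau. In the well-founded case, the stages of the least fixed point provide the ranks.

Conversely, let $(\mathcal G',\mathcal S')$ be a tableau of the required kind. If $\mathcal G'\subseteq\mathcal G$, then $\mathcal S'\subseteq\mathcal S_{\mathcal G}$. For the greatest fixed point this follows from $\mathcal S'\subseteq F_{\mathcal G}(\mathcal S')$, and for the least by induction on rank. So no colour of $\mathcal G'$ is ever deleted, and the algorithm accepts. ∎

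## 5. Complexity of the Satisfiability Problem

For the lower bound we use the following problem. Given basic modal formulas $\theta_0$ and $\theta_1$, decide whether some Kripke model satisfies $\theta_0$ at some world and $\theta_1$ at all worlds. This problem is ExpTime-complete, and its positive instances have finite models. It is $\mathcal{ALC}$ concept satisfiability with a general TBox and one role; see [BHLS17, Chs. 3 and 5].

Our reduction lets data values play the part of worlds. It is a variant of the spy-point technique [BS95]. A related ExpTime lower bound, for XPath with data and the parent axis under DTDs, appears in [BFG08].

**Theorem 5.1.** *Satisfiability for HXPath is ExpTime-hard over every class of models that contains all finite $0$-shallow trees of height at most $2$. This holds with one nominal, one relation symbol, one attribute, and no use of $\neq$.*

*Proof.* Let $\Sigma$ be the set of subformulas of $\theta_0$ and $\theta_1$, written with $\neg$, $\wedge$ and $\Diamond$. Take a proposition $p_\theta$ for each $\theta\in\Sigma$, and put
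$$P_\theta:=\langle\varepsilon=@_0\,\mathsf a\,p_\theta?\rangle .$$
The truth of $P_\theta$ at a node depends only on the value of that node. Let $\mathit{Def}$ be the conjunction of the equivalences
$$P_{\neg\theta}\leftrightarrow\neg P_\theta,\qquad P_{\theta\wedge\theta'}\leftrightarrow (P_\theta\wedge P_{\theta'}),\qquad P_{\Diamond\theta}\leftrightarrow\langle\mathsf a\rangle P_\theta$$
for the formulas $\neg\theta$, $\theta\wedge\theta'$ and $\Diamond\theta$ in $\Sigma$. In polynomial time we construct
$$\xi:=0\wedge\langle\mathsf a\rangle P_{\theta_0}\wedge[\mathsf a]\big(P_{\theta_1}\wedge\mathit{Def}\wedge[\mathsf a]\langle\varepsilon=@_0\mathsf a\rangle\big).$$

Suppose a finite Kripke model witnesses the instance. Build a tree whose root is named $0$ and has an arbitrary value. For each world $w$, give the root a child $x_w$ with value $w$, satisfying $p_\theta$ iff $\theta$ holds at $w$. For each successor $w'$ of $w$, give $x_w$ a child with value $w'$. Then $P_\theta$ holds at a node with value $w$ iff $\theta$ holds at $w$. Hence the root satisfies $\xi$.

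Conversely, let $\xi$ hold in any model, and let $A$ be the set of $\mathsf a$-successors of $\nu(0)$. Take as worlds the values of the nodes in $A$. Let $e$ be a successor of $d$ iff some $x\in A$ with value $d$ has an $\mathsf a$-successor with value $e$. Let a proposition $p\in\Sigma$ hold at $d$ iff $P_p$ holds for the value $d$.

We claim that $\theta\in\Sigma$ holds at a world $d$ iff $P_\theta$ holds for the value $d$. The proof is by induction, and the Boolean cases follow from $\mathit{Def}$.

Suppose $P_{\Diamond\theta}$ holds for $d$, and pick $x\in A$ with value $d$. By $\mathit{Def}$, some $\mathsf a$-successor of $x$ satisfies $P_\theta$. Its value is a world, because it also satisfies $\langle\varepsilon=@_0\mathsf a\rangle$. So $\Diamond\theta$ holds at $d$. If instead we assume that $\Diamond\theta$ holds at $d$, then some $x\in A$ with value $d$ satisfies $\langle\mathsf a\rangle P_\theta$, and hence $P_{\Diamond\theta}$.

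By the claim, $\theta_0$ holds at some world and $\theta_1$ at all worlds. ∎

For finite models, and later for trees, we use the fact that HXPath sees only a bounded distance beyond the evaluation node and the named nodes. Let $\#\eta$ count the occurrences of relation symbols in an expression $\eta$.

**Lemma 5.2.** *Let $\varphi\in$ HXPath and $n=\#\varphi$. Let $M',M$ be models, and let $f:N'\to N$ and $\ell:N'\to\mathbb N$ satisfy the following.*

1. *The nodes $y$ and $f(y)$ have the same values and satisfy the same propositions and nominals of $\varphi$. Named nodes have $\ell=0$.*
2. *If $\ell(y)<n$, then for each $\mathsf a$, the map $f$ sends the $\mathsf a$-successors of $y$ onto those of $f(y)$, and each successor $z$ of $y$ has $\ell(z)\le\ell(y)+1$.*

*Then $M',y\models\varphi$ iff $M,f(y)\models\varphi$, whenever $\ell(y)=0$.*

*Proof.* We prove two statements by simultaneous induction on the subexpressions of $\varphi$.

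- If $\ell(y)+\#\psi\le n$, then $y$ and $f(y)$ agree on $\psi$.
- If $\ell(y)+\#\alpha\le n$, then $f$ maps the $\alpha$-endpoints from $y$ onto those from $f(y)$, and the former have $\ell\le\ell(y)+\#\alpha$.

Item 1 covers atoms, $@_i$ and $i{:}\psi$. Item 2 covers $\mathsf a$ and $\langle\mathsf a\rangle\psi$. Composition uses $\#(\alpha\beta)=\#\alpha+\#\beta$. Comparisons follow from the second statement, since $f$ preserves values. Tests, unions and Boolean operators are immediate. ∎

**Theorem 5.3.** *Satisfiability over all models is ExpTime-complete for HXPath, HXPath($*$) and HXPath($*,-$). For HXPath, so is satisfiability over finite models.*

*Proof.* Hardness is Theorem 5.1. Let $K$ consist of the evaluation node and the named nodes. By Theorems 3.7 and 3.14, $\varphi$ is satisfiable iff it has a tableau with $|K|\le|\varphi|+1$. Theorem 4.2 decides this in exponential time.

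It remains to show that a satisfiable $\varphi\in$ HXPath has a finite model (see also [AF21]). Given a model $M$ of $\varphi$, let $n=\#\varphi$ and
$$N'=K\cup\big((N\setminus K)\times\{1,\dots,n\}\big).$$
Let $f$ be the projection, and inherit values and propositions along $f$. Put $\ell=0$ on $K$ and $\ell(x,j)=j$. If $\ell(y)<n$ and $(f(y),\mathsf a,z)$ is an edge, add an $\mathsf a$-edge from $y$ to $z$ when $z\in K$, and to $(z,\ell(y)+1)$ otherwise.

By Lemma 5.2, the resulting model satisfies $\varphi$. Its directed walks avoiding $K$ have length at most $n$. Theorem 3.7 gives a well-founded tableau, and Theorem 3.14 gives a finite model. ∎

## 6. Forest and Tree Models

In this section, *the four classes* are forests, trees, finite forests and finite trees. To obtain a forest from a tableau, the kernel must contain the ancestors of the named nodes. Their depth therefore matters.

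**Theorem 6.1.** *Fix one of the four classes. Given $\varphi\in$ HXPath($*$) and $h$ in unary, deciding whether $\varphi$ is satisfiable in an $h$-shallow member of the class is ExpTime-complete. Hardness holds already for $h=0$.*

*Proof.* Hardness is Theorem 5.1.

Suppose $\varphi$ holds at a root $k_0$ of an $h$-shallow forest. Let $K$ consist of $k_0$, the named nodes and their ancestors, so that $|K|\le1+|\varphi|(h+1)$. By Theorem 3.7, there is a forest tableau whose kernel is an $h$-shallow forest of this size. The kernel is a tree if the model is a tree. The tableau is well-founded if the model is finite.

Conversely, Theorem 3.14 turns a tableau with these properties into an $h$-shallow model in the corresponding class. It thus suffices to apply Theorem 4.2 to all bases with such kernels. ∎

For trees with $h=0$, the path $@_0$ is XPath's root navigation. For HXPath itself, no depth bound is needed.

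**Theorem 6.2.** *Satisfiability for HXPath is ExpTime-complete over each of the four classes.*

*Proof.* Hardness is Theorem 5.1. Let $\varphi$ hold at a root $k_0$ of a forest $M$, and put $n=\#\varphi$. Call $k_0$ and the named nodes *marked*. Let $\ell(y)$ be the distance to $y$ from its nearest marked ancestor, counting $y$ itself. Put $\ell(y)=\infty$ if there is no such ancestor.

Delete all nodes with $\ell>n$. If a remaining node has lost its parent but still has a proper ancestor, make it a child of its nearest remaining proper ancestor $z$, using any edge label. Such a $z$ has a deleted child, so $\ell(z)=n$. Lemma 5.2 therefore applies with $f$ the inclusion, and $\varphi$ still holds at $k_0$.

The result is a forest, and it is a tree if $M$ is. Each unmarked node has a parent whose $\ell$-value is smaller by one. There are at most $|\varphi|+1$ marked nodes, so the height is at most $h=(|\varphi|+1)^2$.

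Since the height is bounded, Theorem 3.7 gives a well-founded forest tableau whose kernel consists of the marked nodes and their ancestors. Theorem 3.14 then gives a finite $h$-shallow model, which is a tree if $M$ is. So in each of the four classes we may restrict attention to $h$-shallow members, and Theorem 6.1 applies. ∎

With Kleene star, the depth bound cannot be dropped. A nominal at unbounded depth singles out a branch, on which we can simulate a counter machine. Matching increments with decrements through data values is a known technique [DL09]. The closest result is the undecidability of forward XPath with root navigation [BLS19]; here the second nominal replaces the sibling order.

**Theorem 6.3.** *Satisfiability for HXPath($*$) is undecidable over each of the four classes. This holds with two nominals, one relation symbol $\mathsf a$, one attribute, and star applied only to $\mathsf a$.*

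*Proof.* A two-counter machine has finitely many transitions between control states. Each transition increments, decrements or zero-tests one of two nonnegative counters. It is undecidable whether there is a nonempty run from the initial state to the final state that starts and ends with both counters zero [Min67].

Use the transitions as propositions. For $k=1,2$, let $\mathit{inc}_k$, $\mathit{dec}_k$ and $\mathit{zero}_k$ be the disjunctions of the transitions performing the respective operation. With nominals $0$ and $1$, put
$$\mathit{on}:=\langle\mathsf a^*\rangle1,\qquad \mathit{next}:=\mathsf a\,\mathit{on}?,\qquad \mathit{later}:=\mathsf a\mathsf a^*\mathit{on}?,\qquad \mathit{any}:=@_0\mathsf a^*\mathit{on}?.$$
In a forest satisfying $0\wedge\mathit{on}$, the path $\mathit{any}$ reaches exactly the nodes $x_0,\dots,x_n$ of the unique branch from $\nu(0)$ to $\nu(1)$. On these nodes, $\mathit{next}$ is the successor relation and $\mathit{later}$ is the strict order.

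Our expression is the conjunction of $0\wedge\mathit{on}$ with the following requirements, each placed under $[\mathit{any}]$. Exactly one transition holds. It leaves the initial state if $0$ holds, and enters the final state if $1$ holds. Its target state is the source state of the transition at any $\mathit{next}$-successor. Finally, for $k=1,2$:
$$\begin{array}{lll}
\text{(a)}&\mathit{inc}_k\to\neg\langle\varepsilon=\mathit{later}\ \mathit{inc}_k?\rangle,&\mathit{dec}_k\to\neg\langle\varepsilon=\mathit{later}\ \mathit{dec}_k?\rangle,\\
\text{(b)}&\mathit{inc}_k\to\langle\varepsilon=\mathit{later}\ \mathit{dec}_k?\rangle,&\mathit{dec}_k\to\langle\varepsilon=\mathit{any}\ \mathit{inc}_k?\rangle,\\
\text{(c)}&\mathit{inc}_k\to\neg\langle\varepsilon=\mathit{later}\ \mathit{zero}_k?\ \mathit{later}\ \mathit{dec}_k?\rangle.
\end{array}$$

Suppose a forest satisfies this expression. By (a) and (b), equality of values is a bijection between the increments and the decrements of counter $k$, and each increment precedes its partner. So the counter is never negative and ends at zero. By (c), no zero test of counter $k$ lies between two partners, so the counter is zero at each such test. The branch therefore describes a run of the required kind.

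Conversely, write such a run along a finite chain, and name its ends $0$ and $1$. Pair each decrement with the latest unpaired increment of the same counter. Give each pair, and each remaining node, a value of its own. This chain satisfies the expression and belongs to all four classes. ∎

## 7. Final Remarks

A single nominal inside data comparisons lets HXPath simulate global modal reasoning, which makes satisfiability ExpTime-hard. Our tableaux match this bound. They also show that star and converse add nothing to the complexity over all models, and that star adds nothing over trees whose nominals lie at polynomial depth.

Three questions are left unanswered. First, we do not treat HXPath($*$) over finite graphs. It lacks the finite model property, as $[\mathsf a^*](\langle\mathsf a\rangle\top\wedge\neg\langle\varepsilon=\mathsf a\mathsf a^*\rangle)$ shows, and the problem resembles finite satisfiability for PDL with loops [BS26]. Second, Theorems 6.1 and 6.3 do not settle decidability over trees with one nominal at unbounded depth. Third, our tableaux are not internalized. It would be useful to turn tiles and colours into a blocking condition that makes the calculus of [ACF25] terminate.
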